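\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\subsection#1{\par\vspace{1ex}\noindent{\bf #1.}\ }
\def\eps{\varepsilon}
\def\pa{{\rm pa}}
\def\KL{{\rm KL}}

\begin{document}

\title{\bf Sample Complexity of Structure Learning\\ for Random Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The structure of a Bayesian network is identifiable, up to Markov equivalence, for almost all values of its probability tables. This fact gives no sample size, and finite-sample guarantees usually assume a lower bound on the strength of the dependences. This paper derives such a bound from a second-order distribution on the tables. The lower tail of conditional mutual information is bounded with the exact exponent, uniformly in the size of the network. For $p$ variables with $r$ states, bounded degree and Dirichlet tables of parameter $\alpha\geq1$, the sample size needed for exact recovery is shown to be $p^{1/\lambda}$ up to logarithmic factors, where $\lambda=\min\{(r-1)^2/2,\alpha(r-1)\}$. For uniformly drawn binary tables the exact order is $p^2\ln p$. For randomly perturbed tables bounded away from zero, the exact order is $p^{2/(r-1)^2}\ln p$, and only the in-degree has to be bounded. The upper bounds are attained in polynomial time by thresholding empirical mutual information. The lower bounds apply to every method.
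\end{abstract}

\section{Introduction}\label{secInt}

Take a Bayesian network on $p$ categorical variables, each with states $1,\ldots,r$. It consists of a directed acyclic graph $G$ and, for each node $v$, a table of chances $\theta_v(j|a)$ that $v$ is in state $j$ when its parents are in configuration $a$. We observe $n$ independent units from the network. The task is to \emph{recover} $G$, that is, to output a graph that is Markov equivalent to it.

Meek \cite{Mee95} proved that for Lebesgue-almost all tables the network is \emph{faithful}: it has no conditional independences other than those implied by $G$. So recovery is almost always possible with unlimited data. It is not possible uniformly in the tables \cite{RSSW03}, because a dependence can be present and yet arbitrarily weak. Finite-sample guarantees therefore assume \emph{strong faithfulness}, or another lower bound on the strength of the dependences \cite{ZS03,KB07,ZMD06,BS13}. This leaves open the quantitative form of Meek's theorem: how many units are needed when the tables are drawn at random, and nothing is assumed about their strength?

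Our starting point is the work of Hutter and Zaffalon \cite{HZ05}. They treat the mutual information $I$ of a two-way table as a random variable under a second-order distribution on the chances. They also observe that the tables with small $I$ form a thin tube around the independent ones. For an $r\times r$ table the tube has $d:=(r-1)^2$ transversal directions, each of width about $\sqrt I$, and so the density of $I$ scales as $I^{d/2-1}$ near zero. This suggests that the weakest of $p$ arcs carries information of order $p^{-2/d}$, and that this arc decides the sample size.

Three difficulties separate this suggestion from a proof. First, a conditional mutual information in a network can depend on all $p$ tables, while the bound on the tube must not deteriorate with $p$. Second, the tube widens near the boundary of the simplex, and this can change the exponent. Third, a learning algorithm carries out far more than $p$ tests, so it has to tolerate wrong answers to most of them.

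Section \ref{secSetup} introduces the priors and the independence test. Section \ref{secTail} deals with the first two difficulties. For Dirichlet tables of parameter $\alpha\geq1$, it shows that the dependences relevant to learning satisfy $\Pr[I\leq\eps]\leq C\eps^\lambda$, up to logarithms, where
\begin{equation}\label{lambda}
  \lambda:=\min\{d/2,\ \alpha(r-1)\}
\end{equation}
and $C$ does not depend on $p$. The same holds, with $\lambda=d/2$, for \emph{interior} priors, which have bounded densities and keep the chances away from zero.

Section \ref{secLearn} deals with the third difficulty. It gives a polynomial-time algorithm that succeeds unless one of $O(p)$ rare events occurs. About $p^{1/\lambda}$ units then suffice for every graph of bounded degree under Dirichlet priors, and for every graph of bounded in-degree under interior priors. For Dirichlet priors with in-degree $k$ and unrestricted out-degree we obtain only the weaker bound $p^{(k+1)/\lambda}$, up to logarithms. Section \ref{secLow} shows that no method succeeds with $o(p^{1/\lambda}\ln p)$ units, even for graphs of degree one. Table \ref{tab1} lists some cases. Once the variables have three or more states, far fewer units than variables are needed.

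\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Prior and graphs & $r=2$ & $r=3$ & $r=4$ & $r=5$\\ \hline
Uniform, bounded degree & $p^2\ln p$ & $p^{1/2}$ (*) & $p^{1/3}$ (*) & $p^{1/4}$ (*)\\
Interior, bounded in-degree & $p^2\ln p$ & $p^{1/2}\ln p$ & $p^{2/9}\ln p$ & $p^{1/8}\ln p$\\ \hline
\end{tabular}
\caption{\label{tab1}\it Order of the sample size that is necessary and sufficient for recovery. Entries marked (*) are to be multiplied by a factor between $\ln p$ and $\ln^3p$.}
\end{table}

The closest earlier work concerns the volume of the parameters that violate strong faithfulness. Uhler, Raskutti, B\"uhlmann and Yu \cite{URBY13} bound this volume for Gaussian networks and show that it can be large. Lin, Uhler, Sturmfels and B\"uhlmann \cite{LUSB14} obtain its asymptotics for a fixed Gaussian network from real log canonical thresholds. Klimova, Uhler and Rudas \cite{KUR15} bound the corresponding proportions for discrete log-linear models. These results measure how restrictive an assumption is, and do not give the optimal sample size. The information-theoretic lower bounds of Ghoshal and Honorio \cite{GH17} grow logarithmically in $p$ for bounded in-degree. Bhattacharyya et al.\ \cite{BGPV21} need no assumption on strength for trees, but their goal is to approximate the distribution rather than to recover the graph. We are not aware of earlier matching bounds for the recovery of random discrete networks. Section \ref{secConc} lists the cases that we have not settled.

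\section{Random Networks and Independence Tests}\label{secSetup}

\subsection{Setup}
Let $r\geq2$ and $p\geq2$, and let every node of $G$ have at most $k$ parents, where $k\geq1$. Nodes and variables are identified. The joint chance $\pi$ of a configuration is the product of the corresponding entries of the tables $\theta_z$. Summing in reverse topological order shows that, for every set $T$ of nodes held in a fixed configuration,
\begin{equation}\label{sumone}
  \sum_{\text{states of the nodes outside }T}\ \prod_{z\notin T}\theta_z=1 .
\end{equation}
The \emph{blanket} of a node consists of its parents, its children and the other parents of its children. Given its blanket, a node is independent of all remaining nodes. A path $u-w-v$ with $u,v$ non-adjacent is \emph{unshielded}, and it is a \emph{collider} if both arcs point to $w$. Two graphs are Markov equivalent if and only if they have the same adjacencies and the same unshielded colliders \cite{VP90}.

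\subsection{The priors}
The graph is arbitrary and fixed. The rows $\theta_v(\cdot|a)$ are then drawn independently, not necessarily from the same distribution. The prior is \emph{of order} $\alpha\geq1$ if every row has a density on the simplex that is at most
\[
  A\prod_j\theta_j^{\alpha-1}
\]
for a constant $A$. Such densities are bounded. The main example is the Dirichlet distribution with all parameters equal to $\alpha$, which for $\alpha=1$ is the uniform prior.

The prior is \emph{interior} if every row has density at most $A$ and all entries are at least $1/A$. This covers worst-case tables subjected to a random perturbation of fixed size that keeps them away from the boundary, in the manner of smoothed analysis \cite{ST04}. An interior prior is of every order, with a different $A$. We assign it the order $\alpha=r$, so that $\lambda=d/2$.

Put $\beta:=(r-1)/2$, and call the prior \emph{regular} if $\alpha>\beta$. Interior priors are regular, and so is the uniform prior for $r=2$. For $0<\eps\leq1/2$ let
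\begin{equation}\label{phi}
  \phi(\eps):=\begin{cases}\eps^{\lambda}&\text{if the prior is regular,}\\
  \eps^\lambda(\ln\frac1\eps)^{2(r-1)}&\text{otherwise.}\end{cases}
\end{equation}
The symbols $\Pr$ and $E$ refer to the draw of the tables and of the sample. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $r,k,\alpha,A$, unless stated otherwise. They never depend on $p$ or $G$.

\subsection{Small entries}
We measure how close a table comes to the boundary by
\[
  \mu_v(j):=\min_a\theta_v(j|a),\qquad \kappa_v:=\max_j\mu_v(j).
\]
Let $t_1,\ldots,t_r\in(0,1]$. For a single row and a set $J$ of states, the event that $\theta_j\leq t_j$ for all $j\in J$ has probability at most $C\prod_{j\in J}t_j^\alpha$. If $J$ omits some state, this follows by integrating the bound on the density. If $J$ contains all states, the event is empty unless some $t_j\geq1/r$, and dropping that condition costs a factor $r^\alpha$. A union bound over the rows in which the minima are attained now gives
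\begin{equation}\label{small}
  \Pr[\mu_v(j)\leq t_j\text{ for all }j]\leq C\prod_jt_j^\alpha .
\end{equation}
In particular $\Pr[\kappa_v\leq t]\leq Ct^{\alpha r}$. Since $\lambda<\alpha r$,
\begin{equation}\label{kappa}
  E[\kappa_v^{-\lambda}]\leq C .
\end{equation}
Let $U$ have distribution function $t^\alpha$ on $[0,1]$, and let $g_1,\ldots,g_r$ be non-negative and non-increasing. Writing each $g_j$ as the integral of the indicators of its upper level sets, we get from (\ref{small})
\begin{equation}\label{mono}
  E\Big[\prod_jg_j(\mu_v(j))\Big]\leq C\prod_jE[g_j(U)].
\end{equation}

\subsection{Distance from independence}
Let $v$ be a node, and let $T,S$ be disjoint sets of other nodes, with configurations $j$ and $s$. Besides the conditional mutual information $I(v;T|S)$ we use
\begin{equation}\label{Ddef}
  D(v;T|S):=\inf_{x,y>0}\ \sum_{i,j,s}\Big(\sqrt{\pi(i,j,s)}-\sqrt{x_{is}y_{js}}\Big)^2 ,
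\end{equation}
where $i$ runs over the states of $v$. The Kullback--Leibler divergence satisfies $\KL(\pi\|\pi')\geq\sum(\sqrt\pi-\sqrt{\pi'})^2$. Taking $\pi'=\pi(i,s)\pi(j|s)$ gives $D\leq I$.

Two more properties follow from the definition. Submatrices of a positive rank-one matrix have rank one, so
\begin{equation}\label{Dsub}
  D(v;u|S\cup T\setminus u)\leq D(v;T|S)\quad\text{for }u\in T .
\end{equation}
If the pair $(v,u)$ is independent of $S'$ given $S$, then conditioning also on $S'=s'$ only multiplies each matrix by $\pi(s'|s)$. In that case
\begin{equation}\label{Dext}
  D(v;u|S\cup S')=D(v;u|S).
\end{equation}

\subsection{The test}
Let $\hat\pi$ be the relative frequencies in the sample, and let $\hat I$ and $\hat D$ be computed from $\hat\pi$. We \emph{judge} $v$ and $T$ independent given $S$ if
\begin{equation}\label{tau}
  \hat I(v;T|S)\leq\tau:=C_0\,\frac{\ln(np)}n ,
\end{equation}
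and dependent otherwise. No test below involves more than $m_0:=2k^2+k+2$ variables. Call the sample \emph{good} if $\KL(\hat\pi\|\pi)\leq\tau$ for every marginal on at most $m_0$ variables. For a marginal with $m$ cells, this inequality fails with probability at most $(n+1)^me^{-n\tau}$ \cite[Th.~11.2.1]{CT06}. We fix $C_0=C_0(r,k)$ so large that the sample is good with probability at least $1-(np)^{-d}$, whatever the tables are.

On a good sample,
\begin{equation}\label{test}
  I(v;T|S)=0\quad\Longrightarrow\quad\text{judged independent}\quad\Longrightarrow\quad D(v;T|S)\leq4\tau .
\end{equation}
The first implication holds because $\hat I$ is the least divergence of $\hat\pi$ from a conditionally independent distribution. For the second, note that $\sqrt D$ is the Euclidean distance from $\sqrt\pi$ to a fixed set. Hence $\sqrt D\leq\hat D^{1/2}+\sqrt\tau\leq2\sqrt\tau$. That empirical mutual information detects a dependence of size $\eps$ from roughly $1/\eps$ units was shown in \cite{BGPV21}.

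\section{Lower Tail of Conditional Mutual Information}\label{secTail}

Call $(u,v,S)$, with distinct $u,v\notin S$, a \emph{critical triple} if $u$ and $v$ are adjacent or have a common child in $S$. We bound $\Pr[D(u;v|S)\leq\eps]$ for such triples. The set $S$ may contain descendants of $u$ and $v$. In this section the constants may also depend on an upper bound for $|S|$.

The method is to hold all tables but one fixed. The rest of the network then enters only through the coefficients of a semialgebraic set, and the tube around this set can be bounded without knowing the coefficients.

\subsection{Counting boxes}
Let $\mathcal A\subset[0,C]^m$ be a projection of a set defined by polynomial equations and inequalities, where the number of variables, the number of polynomials and their degrees are bounded. By the Oleinik--Petrovsky--Thom--Milnor bound \cite{BPR06}, every intersection of $\mathcal A$ with an affine subspace has a bounded number of connected components, whatever the coefficients are. Call a set $F$ of coordinates \emph{free} if it is empty, or if the projection of $\mathcal A$ on these coordinates has positive Lebesgue measure.

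Consider a grid of closed boxes with side lengths $\delta_1,\ldots,\delta_m\in(0,1]$. A \emph{flat of type} $F$ is obtained by fixing the coordinates in $F$ at grid values. After a generic shift of the grid, only flats of free type meet $\mathcal A$.

For each box that meets $\mathcal A$, choose a face of least dimension that meets $\mathcal A$; this may be the box itself. The relative boundary of this face misses $\mathcal A$. Its relative interior therefore contains a whole component of the intersection of $\mathcal A$ with the flat that the face spans. So each flat is spanned by a bounded number of chosen faces. A face belongs to at most $2^m$ boxes, and at most $C\prod_{l\in F}\delta_l^{-1}$ flats of type $F$ meet $[0,C]^m$. Hence $\mathcal A$ is covered by at most
\begin{equation}\label{boxes}
  C\max_{F\text{ free}}\ \prod_{l\in F}\delta_l^{-1}
\end{equation}
boxes. This is Vitushkin's classical argument \cite{YC04}, with unequal side lengths.

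\subsection{Adjacent nodes}
Let $u\to v$ be an arc, and condition on all tables except $\theta_v$. For each $z\in S$ choose a state $s_z$ that maximizes $\mu_z$, and put $\kappa:=\prod_{z\in S}\kappa_z$. With $a$ running over the configurations of the other parents of $v$,
\[
  \pi(u=i,v=j,S=s)=\sum_a\theta_v(j|i,a)R_{ij}(a),
\]
where $R_{ij}(a)\geq0$ does not depend on $\theta_v$. Bounding the factors of $u$ and $S$ from below and using (\ref{sumone}) gives $\sum_aR_{ij}(a)\geq\kappa\mu_u(i)$. Thus $\sigma_{ij}:=\max_aR_{ij}(a)\geq r^{-k}\kappa\mu_u(i)$. Define
\[
  c_{ij}(a):=\frac{R_{ij}(a)}{\sigma_{ij}},\qquad
  Z_{ij}:=\sum_ac_{ij}(a)\theta_v(j|i,a),\qquad
  \delta_i:=\min\Big\{1,\sqrt{\frac{\eps}{\kappa\mu_u(i)}}\Big\}.
\]
We have $0\leq Z_{ij}\leq r^k$ and $\max_ac_{ij}(a)=1$. The vectors $Z_i:=(Z_{ij})_j$ are independent, because they use different rows of $\theta_v$.

Suppose that $D(u;v|S)\leq\eps$. Keeping only the configuration $s$ in (\ref{Ddef}), we find $x,y>0$ with
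\begin{equation}\label{near}
  \Big|\sqrt{Z_{ij}}-\sqrt{x_iy_j/\sigma_{ij}}\Big|\leq\sqrt{2\eps/\sigma_{ij}}\quad\text{for all }i,j .
\end{equation}
Let $e_i(y)$ be the unit vector proportional to $(y_j/\sigma_{ij})_j$. Then $Z_i$ lies within $C\delta_i$ of the line spanned by $e_i(y)$. This follows from (\ref{near}) if $\delta_i<1$, and from the boundedness of $Z_i$ if $\delta_i=1$.

We now bound the probability that $Z_i$ is near the line spanned by a \emph{fixed} non-negative unit vector $e$. Let $h$ be a unit vector orthogonal to $e$. Changing its sign if necessary, there is a $j$ with $h_j\geq r^{-1/2}$. Since $h\cdot e=0$, there is also a $j'$ with $h_{j'}\leq0$. Choose $a$ with $c_{ij}(a)=1$. Moving mass from $j'$ to $j$ in the row $\theta_v(\cdot|i,a)$ increases $h\cdot Z_i$ at rate at least $r^{-1/2}$. So the affine map from the rows to the projection of $Z_i$ on $e^\perp$ has all its $r-1$ singular values at least $(2r)^{-1/2}$. The rows have a bounded density on a bounded set, hence the projection has a bounded density too. Therefore
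\begin{equation}\label{line}
  \Pr[Z_i\text{ is within }\delta\text{ of the line spanned by }e]\leq C\delta^{r-1}.
\end{equation}

Let $i_0$ minimize $\delta_i$. The set of all tuples $(e_1(y),\ldots,e_r(y))$ is semialgebraic of dimension at most $r-1$. By (\ref{boxes}) it is covered by $C\delta_{i_0}^{-(r-1)}$ cubes of side $\delta_{i_0}$. Choose one tuple in each cube that meets the set. If $D\leq\eps$, then for one of the chosen tuples every $Z_i$ is within $C\delta_i$ of its line. By (\ref{line}) and independence, each tuple does this with probability at most $C\prod_i\delta_i^{r-1}$. We obtain
\begin{equation}\label{adj}
  \Pr[D(u;v|S)\leq\eps\mid\text{other tables}]\leq C\prod_{i\neq i_0}\min\Big\{1,\frac\eps{\kappa\mu_u(i)}\Big\}^\beta .
\end{equation}

\subsection{Parents of a common child}
Let $u\to w\leftarrow v$ with $w\in S$, and condition on all tables except $\theta_w$. Put $s_w:=1$, choose the other states $s_z$ as before, and let $\kappa:=\prod_{z\in S\setminus w}\kappa_z$. With $a$ running over the configurations of the remaining parents of $w$,
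\[
  \pi(u=i,v=j,S=s)=\sum_a\theta_w(1|i,j,a)R_{ij}(a).
\]
Now (\ref{sumone}) gives $\sigma_{ij}:=\max_aR_{ij}(a)\geq r^{-k}\kappa\mu_u(i)\mu_v(j)$. Define
\[
  Z_{ij}:=\frac{\pi(u=i,v=j,S=s)}{\sigma_{ij}},\qquad
  \delta_{ij}:=\min\Big\{1,\sqrt{\frac\eps{\kappa\mu_u(i)\mu_v(j)}}\Big\}.
\]
All $r^2$ variables $Z_{ij}\in[0,r^k]$ are independent. Each has a bounded density, since one of its independent summands is a table entry with coefficient one.

If $D\leq\eps$, then (\ref{near}) holds again. So there is a point of
\[
  \mathcal A:=\big\{(\min\{x_iy_j/\sigma_{ij},\,r^k\})_{ij}:\ x,y>0\big\}
\]
that differs from $Z$ by at most $C\delta_{ij}$ in each coordinate $ij$. View the coordinates as the edges of the complete bipartite graph on rows and columns. Along a cycle, either some coordinate equals $r^k$, or the two alternating products of the coordinates have a fixed ratio. Hence every free set is a forest.

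Let $i_0$ maximize $\mu_u$ and let $j_0$ maximize $\mu_v$. Extend a forest $F$ to a spanning tree, root it at row $i_0$, and assign to every other vertex its edge towards the root. The edge assigned to row $i$ has $\delta\geq\delta_{ij_0}$, and the edge assigned to column $j$ has $\delta\geq\delta_{i_0j}$. Since all $\delta_{ij}\leq1$,
\[
  \prod_{ij\in F}\delta_{ij}\ \geq\ \prod_{i\neq i_0}\delta_{ij_0}\prod_j\delta_{i_0j}.
\]
Each box in (\ref{boxes}), enlarged by a constant factor, contains $Z$ with probability at most $C\prod_{ij}\delta_{ij}$. The conditional probability of $D\leq\eps$ is thus at most $C\prod_{i\neq i_0,\,j\neq j_0}\delta_{ij}$.

The index set of this product splits into $r-1$ perfect matchings. Let $i\mapsto j(i)$ be the one with the largest product. Then
\begin{equation}\label{col}
  \Pr[D(u;v|S)\leq\eps\mid\text{other tables}]\leq C\prod_{i\neq i_0}\min\Big\{1,\frac\eps{\kappa\mu_u(i)\mu_v(j(i))}\Big\}^\beta .
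\end{equation}

\subsection{Averaging over the other tables}
The indices $i_0,j_0$ and the matching are random, so we sum (\ref{adj}) and (\ref{col}) over their boundedly many values. The quantities $\kappa$, $\mu_u$ and $\mu_v$ are independent. Let $U'$ be an independent copy of $U$. Applying (\ref{mono}) to $u$, and in the second case also to $v$, gives in both cases
\[
  \Pr[D\leq\eps\mid\kappa]\leq C\,g(\eps/\kappa)^{r-1},\qquad
  g(t):=E\Big[\min\Big\{1,\frac t{UU'}\Big\}^\beta\Big].
\]
The product $UU'$ has density $\alpha^2s^{\alpha-1}\ln(1/s)$ on $(0,1)$. Integrating separately over $s\leq t$ and $s>t$ gives, for all $t>0$,
\[
  g(t)\leq Ct^\beta\ \text{ if }\alpha>\beta,\qquad
  g(t)\leq Ct^\alpha\big(1+\max\{0,\ln\tfrac1t\}\big)^2\ \text{ if }\alpha\leq\beta .
\]
Since $\kappa\leq1$, it follows that $g(\eps/\kappa)^{r-1}\leq C\phi(\eps)\kappa^{-\lambda}$. By (\ref{kappa}) and independence, $E[\kappa^{-\lambda}]\leq C$. We have proved the first main result.

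\medskip\noindent
\emph{Under a prior of order $\alpha\geq1$, every critical triple in every graph of in-degree at most $k$ satisfies}
\begin{equation}\label{tail}
  \Pr[I(u;v|S)\leq\eps]\ \leq\ \Pr[D(u;v|S)\leq\eps]\ \leq\ C\phi(\eps)\qquad(0<\eps\leq1/2),
\end{equation}
\emph{where $C$ depends only on $r,k,\alpha,A$ and $|S|$.}

\section{Learning the Structure}\label{secLearn}

Throughout this section $\tau\leq1/8$ and the sample is good. The probability of a bad sample is at most $(np)^{-d}\leq C\phi(\tau)$, and is absorbed in the bounds below. Call a critical triple \emph{weak} if $D(u;v|S)\leq4\tau$. By (\ref{tail}) this has probability at most $C\phi(\tau)$. By (\ref{test}), a critical triple that is not weak is judged dependent.

\subsection{Direct search}
We begin with the classical rules of \cite{VP90,SGS00}. Declare $u$ and $v$ non-adjacent if they are judged independent given some set of at most $k$ nodes. Declare an unshielded path $u-w-v$ a collider if no such set contains $w$.

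Two non-adjacent nodes are independent given the parents of the later one in a topological order. If $u-w-v$ is an unshielded non-collider, this set contains $w$. So the rules can err only if some critical triple with $|S|\leq k$ is weak. There are at most $Cp^{k+1}$ such triples. Hence, \emph{for every prior of order $\alpha\geq1$ and every graph of in-degree at most $k$,}
\begin{equation}\label{direct}
  \Pr[\text{direct search fails}]\leq Cp^{k+1}\phi(\tau).
\end{equation}
This already gives polynomial time and sample size. The rest of the section replaces $p^{k+1}$ by $p$.

\subsection{The peeling algorithm}
The algorithm follows the recursive elimination scheme of Mokhtarian et al.\ \cite{MAGK21}, with blankets found by an exhaustive screening test as in Bresler, Mossel and Sly \cite{BMS13}. Our contribution is the analysis. Start with the set $W$ of all nodes, and repeat the following steps until $W$ is empty.
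\begin{enumerate}
\item For each $v\in W$, look for a smallest set $M\subset W\setminus v$ with $|M|\leq k$ that \emph{screens} $v$. This means that $v$ is judged independent of $T$ given $M$, for all $T\subset W\setminus(M\cup v)$ with $|T|\leq2k^2$.
\item Select a node $v$ whose set $M$ exists and passes two checks. (a) For all $u\in M$ and $S\subset M\setminus u$, the nodes $u,v$ are judged dependent given $S$. (b) For all distinct $u,w\in M$ and $S\subset M\setminus\{u,w\}$, the nodes $u,w$ are judged dependent given $S\cup v$. If there is no such node, stop with failure.
\item Draw arcs from the nodes of $M$ to $v$, and remove $v$ from $W$.
\end{enumerate}
The running time is $n\,p^{O(k^2)}$.

\subsection{Correctness given the blankets}
Let $G_W$ be the subgraph of $G$ induced by $W$. Call $W$ \emph{admissible} if the marginal of $\pi$ on $W$ factorizes according to $G_W$. The set of all nodes is admissible. We show that the algorithm is correct under two conditions.
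\begin{itemize}
\item[(C1)] No critical triple contained in a family $v\cup\pa(v)$ of $G$ is weak.
\item[(C2)] For every admissible $W$ and $v\in W$, every set of at most $k$ nodes that screens $v$ contains the blanket of $v$ in $G_W$.
\end{itemize}
Let $W$ be admissible. By (\ref{test}) the blanket of $v$ screens $v$. By (C2), step 1 therefore returns the blanket if it has at most $k$ nodes, and nothing otherwise. For a sink of $G_W$, the blanket is its set of parents in $W$. All triples in step 2 are then critical and lie in its family. By (C1) the sink passes, so some node is selected.

The selected node $v$ need not be a sink. Fix a topological order of $G$, and let $u\in M$. If $u$ were not adjacent to $v$, consider the subgraph of $G_W$ on $u$, $v$ and their ancestors. It contains no common child of $u$ and $v$. The blanket of $v$ in this subgraph is thus a subset of $M\setminus u$ that makes $u$ and $v$ independent, contrary to check (a). So $M$ is the set of neighbors of $v$ in $G_W$.

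Next let $w$ be a child of $v$ in $G_W$. Its parents in $G_W$ lie in $M\cup v$ and include $v$. Given them, $w$ is independent of every other earlier node of $W$. Check (b) therefore implies that
\begin{equation}\label{block}
  \text{the parents of $w$ in $G_W$ are exactly the nodes of $M\cup v$ that precede $w$.}
\end{equation}

The factors that involve $v$ are those of $v$ and of its children. By (\ref{block}), their product is a conditional distribution of $v$ and its children given the parents of $v$. Sum it over $v$ and expand the result by the chain rule. Each child is then conditioned on the earlier nodes of $M$, which are its parents in $G_{W\setminus v}$. So $W\setminus v$ is admissible. By induction the algorithm runs to the end and finds all adjacencies correctly.

Finally, take an unshielded path and let $v$ be the first of its three nodes to be removed. If $v$ is the middle node, the output has a collider there. So has $G$, because by (\ref{block}) a child of $v$ is adjacent to all other nodes of $M$. If $v$ is an end node, the output has no collider there. Neither has $G$, since otherwise the other end would be a non-adjacent member of the blanket of $v$. The output is therefore Markov equivalent to $G$.

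Condition (C1) involves $O(p)$ triples, so it fails with probability at most $Cp\,\phi(\tau)$. It remains to prove the same bound for (C2).

\subsection{Blankets for bounded degree}
Suppose that every node has at most $k$ neighbors, so that blankets have at most $k^2$ nodes. Let $M$ screen $v$ and miss a node $u$ of its blanket in $G_W$. Let $S$ be the union of the blankets of $u$ and $v$ in $G_W$, with $u,v$ removed. Then $(u,v,S)$ is critical, and the pair $(u,v)$ is independent of $M\setminus S$ given $S$. The set $T:=(S\cup u)\setminus M$ has at most $2k^2$ nodes. By (\ref{Dext}), (\ref{Dsub}) and (\ref{test}),
\[
  D(v;u|S)=D(v;u|S\cup M)\leq D(v;T|M)\leq4\tau .
\]
So $(u,v,S)$ is weak. All its nodes are within distance four of $v$ in $G$, ignoring directions. There are only $O(p)$ such triples, whatever $W$ and $M$ are. Hence (C2) fails with probability at most $Cp\,\phi(\tau)$.

\subsection{Blankets for bounded in-degree}
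Now let the out-degree be arbitrary and the prior interior. The preceding argument is not available, because a blanket may be too large to test. We show instead that a wrong screening set forces a coincidence within a single table.

Put $\delta:=\sqrt\tau$. We may assume that $\delta$ is below a small constant, since otherwise the desired bound is trivial. For admissible $W$, the tables of the network $G_W$ are $\eta_w:=\pi(w\mid\pa(w)\cap W)$. Each node has at most $2^k$ such tables, one for each subset of its parents. For a constant $C_1$ fixed below, call such a table \emph{degenerate} if one of the following holds, with all parents not mentioned in state 1.
\begin{itemize}
\item[(D1)] For some parent, the rows corresponding to its $r$ states differ by at most $C_1\delta$ in every entry.
\item[(D2)] For some two parents, with states $i$ and $j$, the numbers $\ell_{ij}:=\ln[\eta_w(1|i,j)/\eta_w(2|i,j)]$ satisfy $|\ell_{ij}-\ell_{i1}-\ell_{1j}+\ell_{11}|\leq C_1\delta$ for all $i,j$.
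\end{itemize}
Condition on all original tables except $\theta_w$. The rows of $\eta_w$ are then mixtures, with fixed weights, of disjoint groups of rows of $\theta_w$. In each mixture some weight is at least $r^{-k}$. So these rows are independent and have bounded densities, and the same is true of the $\ell_{ij}$.

Given the first row, (D1) confines $r-1$ rows of dimension $r-1$ to cubes of side $O(\delta)$. Given the $\ell_{i1}$ and $\ell_{1j}$, (D2) confines $(r-1)^2$ variables to intervals of length $O(\delta)$. Both events have probability $O(\delta^d)$. Hence the probability that any table is degenerate is at most $Cp\,\delta^d=Cp\,\phi(\tau)$.

Assume that no table is degenerate, and let $M$ screen $v$, with $|M|\leq k$. Parents and children now refer to $G_W$. For a configuration $\zeta$ of some nodes other than $v$, define the log-odds
\[
  \Lambda_i(\zeta):=\ln\frac{\pi(v=i\mid\zeta)}{\pi(v=1\mid\zeta)} .
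\]
Let $W'\ni v$ be an initial segment of $W$ in the topological order. We say that $W'$ is \emph{$L$-stable} if the following holds for every $T\subset W'\setminus(M\cup v)$ with $|T|\leq L$: on configurations of $(M\cap W')\cup T$, changing the states of $T$ changes each $\Lambda_i$ by $O(\delta)$.

By (\ref{sumone}), every configuration of $m$ nodes has chance at least $A^{-m}$. By (\ref{test}), the square roots of the chances in each screening test are within $2\delta$ of rank-one matrices. Their cross ratios are therefore $1+O(\delta)$. This says that $W$ is $2k^2$-stable.

We delete the nodes after $v$ one at a time, starting from the last. Let $W'$ be $L$-stable with $L\geq k$. Let $w\neq v$ be its last node, and let $B$ be the set of parents of $w$ other than $v$. Take a configuration $\zeta$ of nodes in $W'\setminus\{v,w\}$ that includes a configuration $b$ of $B$. Since $w$ is last, Bayes' rule gives
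\begin{equation}\label{bayes}
  \Lambda_i(\zeta,w=l)=\Lambda_i(\zeta)+\ln\frac{\eta_w(l\mid v=i,b)}{\eta_w(l\mid v=1,b)} ,
\end{equation}
where the last term is zero if $w$ is not a child of $v$. There are two cases.

\emph{Case $w\notin M$.} Suppose that $w$ is a child of $v$. Stability for $T=(B\cup w)\setminus M$ shows that the last term of (\ref{bayes}) varies with $l$ by only $O(\delta)$. Both rows in that term sum to one, so they agree up to $O(\delta)$. This is (D1), which is excluded. Hence $w$ is not a child. Clearly $W'\setminus w$ is $L$-stable with the same constant.

\emph{Case $w\in M$.} Suppose that $w$ is a child of $v$ and that some $z\in B$ is not in $M$. Subtract (\ref{bayes}) for $l=2$ from (\ref{bayes}) for $l=1$, so that $\Lambda_i(\zeta)$ cancels. With $z$ in state $j$ and the rest of $B$ in state 1, the right-hand side becomes $\ell_{ij}-\ell_{1j}$. By stability for $T=B\setminus M$, the left-hand side varies with $j$ by only $O(\delta)$. This is (D2), which is excluded.

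So in this case either $w$ is not a child, or $B\subset M$. Either way, the last term of (\ref{bayes}) depends on $\zeta$ only through the nodes of $M$. Let $T\subset W'\setminus(M\cup v)$ have at most $L-k$ nodes, and apply stability to $(T\cup B)\setminus M$. By (\ref{bayes}), $\Lambda_i(\zeta)$ varies by $O(\delta)$ when the states outside $M$ change. This remains true when the nodes of $B\setminus(M\cup T)$ are summed out, because the resulting odds lie between the least and the largest of the finer odds. Thus $W'\setminus w$ is $(L-k)$-stable.

The second case occurs at most $k$ times. So $L$ never falls below $k^2\geq k$, and all constants stay bounded in terms of $r,k,A$. When $v$ has become the last node, we have shown that $M$ contains all its children and their other parents. Now apply stability to the set $T$ of parents of $v$ outside $M$. At this point $\pi(v\mid\zeta)$ is a row of $\eta_v$, so a non-empty $T$ would give (D1). We fix $C_1$ larger than the constants that arose in these three contradictions, none of which depends on $C_1$. Then $M$ contains the blanket, and (C2) holds.

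\subsection{The resulting sample size}
Collecting the bounds gives the second main result.

\medskip\noindent
\emph{Suppose that the prior is of order $\alpha\geq1$ and $G$ has degree at most $k$, or that the prior is interior and $G$ has in-degree at most $k$. If $\tau\leq1/8$, then}
\begin{equation}\label{upper}
  \Pr[\text{the peeling algorithm does not recover }G]\leq Cp\,\phi(\tau).
\end{equation}

\noindent
By (\ref{phi}) and (\ref{tau}), the right-hand side tends to zero for regular priors when $n/(p^{2/d}\ln p)\to\infty$. For the other priors we have $\lambda\geq r-1$, so $\phi(\tau)\leq(\tau\ln^2\frac1\tau)^\lambda$, and $n/(p^{1/\lambda}\ln^3p)\to\infty$ suffices. The algorithm uses $r$ and $k$, but no knowledge of the prior.

\section{Lower Bound for All Methods}\label{secLow}

In this section all rows have the same density $f$. It is either Dirichlet with all parameters equal to $\alpha\geq1$, or interior and bounded below on some open set. Fix a closed ball $\mathcal B$ in the interior of the simplex such that $f$ lies between two positive constants on a neighborhood of $\mathcal B$. Constants may now depend on $f$, and $\eps$ is below a small constant.

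\subsection{Faint arcs}
Consider a component of the graph that consists of a single arc $u\to v$. We define when the arc is \emph{faint} according to which term gives the minimum in (\ref{lambda}).

If $\lambda=d/2$, we require that $\theta_v(\cdot|1)\in\mathcal B$ and that the other $r-1$ rows of $\theta_v$ are within $\sqrt\eps$ of it. This is a piece of the tube of \cite{HZ05}, and has probability at least $c\eps^{d/2}$. If $\lambda<d/2$, we require that $\theta_u(i)\leq\eps$ for all $i\neq1$ and that all rows of $\theta_v$ lie in $\mathcal B$. This has probability at least $c\eps^{\alpha(r-1)}$.

In both cases the arc is faint with probability $\rho\geq c\eps^\lambda$, and then
\begin{equation}\label{faint}
  I(u;v)\leq\sum_i\theta_u(i)\,\KL\big(\theta_v(\cdot|i)\,\|\,\theta_v(\cdot|1)\big)\leq C\eps .
\end{equation}
Given that the arc is faint, $\theta_u$ and $\theta_v$ are still independent, and the row $\theta_v(\cdot|1)$ has density at most $Cf$.

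Inequality (\ref{faint}) shows that the exponent in (\ref{tail}) cannot be improved. It also shows that the scaling $I^{d/2-1}$ of \cite{HZ05} requires a condition on the prior near the boundary. With uniform rows and $r\geq4$, a nearly constant parent is a more probable cause of small $I$ than a nearly flat table.

\subsection{Locating a faint arc}
Let $p\geq4$ and $q:=\lfloor p/4\rfloor$. Draw a graph with arcs $u\to v(u)$ for $u=1,\ldots,q$, where $v(\cdot)$ is a uniformly random injection into the other $p-q$ nodes. Fix any learning method.

Condition on the arc of $u$ being faint, and on the endpoints of all other arcs. Then $v(u)$ is uniform on a set of at least $p/2$ candidates. Let $P_v$ be the law of the sample when $v(u)=v$. Let $Q$ be its law when the arc is absent, $\theta_u$ keeps its conditional distribution, and every candidate is isolated with a row drawn from $f$. The law $Q$ does not depend on $v$.

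Identify the row $\theta_v(\cdot|1)$ under $P_v$ with the only row of $v$ under $Q$. The laws of these rows have divergence at most $\ln C$. Given the tables, each unit contributes at most $C\eps$, by (\ref{faint}). The chain rule and convexity of the divergence give
\[
  \KL(P_v\|Q)\leq C+Cn\eps .
\]
Different candidates give inequivalent graphs. By Fano's inequality \cite{CT06}, the probability of identifying one of $m$ equally likely hypotheses is at most $(\max_v\KL(P_v\|Q)+\ln2)/\ln m$. Hence
\[
  \Pr[\text{recovery}\mid\text{the arc of $u$ is faint}]\leq\gamma:=\frac{C(1+n\eps)}{\ln p}.
\]

The number $N$ of faint arcs is binomial with mean $q\rho$. Summing the last bound over $u$ gives $E[N\cdot1_{\rm recovery}]\leq q\rho\gamma$. With Chebyshev's inequality,
\begin{equation}\label{lower}
  \Pr[\text{recovery}]\leq\Pr[N<q\rho/2]+2\gamma\leq\frac C{p\eps^\lambda}+\frac{C(1+n\eps)}{\ln p}.
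\end{equation}
If $n=p^{1/\lambda}(\ln p)/\omega$ with $\omega\to\infty$, the choice $\eps=p^{-1/\lambda}\min\{\sqrt\omega,\ln p\}$ sends both terms to zero. Some graph does no better than the average. This gives the third main result.

\medskip\noindent
\emph{If $n=o(p^{1/\lambda}\ln p)$, then for every learning method there are graphs of degree at most one whose probability of recovery tends to zero as $p\to\infty$.}

\subsection{Remark}
It matters that the algorithms do not rely on all dependences implied by the graph. In a directed chain, each node $v$ can be simulated so that it ignores its parent with chance $\kappa_v$. The mutual information between the two ends is then at most $\ln r\prod_v(1-\kappa_v)$, with the product over the non-root nodes. By (\ref{small}), $E[\kappa_v]\geq c$, so this bound has exponentially small mean. A guarantee based on full strong faithfulness would thus ask for exponentially many units on a graph for which (\ref{upper}) needs about $p^{1/\lambda}$.

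\section{Conclusions}\label{secConc}

We have obtained a quantitative form of the generic identifiability of discrete Bayesian networks. Treating mutual information as a random variable, as proposed in \cite{HZ05}, turns the usual assumption on the strength of dependences into the proved bound (\ref{tail}). Together, (\ref{upper}) and (\ref{lower}) show that the sample size for exact recovery has exponent $1/\lambda$. This holds for Dirichlet priors on graphs of bounded degree, and for interior priors on graphs of bounded in-degree. In both cases the exponent does not depend on the degree bound and is attained in polynomial time. For regular priors the two bounds also agree in the logarithmic factor.

Three points are not settled here. For Dirichlet priors with in-degree $k$ and unrestricted out-degree, (\ref{direct}) and (\ref{lower}) only place the exponent between $1/\lambda$ and $(k+1)/\lambda$. For priors that are not regular, a factor $\ln^2p$ separates the bounds. Priors with $\alpha<1$, such as Jeffreys' prior, have unbounded densities and are not covered. We have also made no attempt to optimize the dependence of the constants on $r$ and $k$.

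\end{document}
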